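# Deriving Adaptive Liquidity: Order Independence, Proportional Spread, and the Bootstrap Market

Claude

*Autonomous unpublished manuscript*

Market makers with adaptive liquidity rely on a designer to decide how volume is measured and how liquidity and fees respond to it. We derive this response from two axioms. *Order independence* says that revenue and posted prices are unchanged when trades are reordered. *Proportional spread* says that a trader pays the posted price plus $\lambda\ge1$ times her own price impact, where $\lambda=1$ corresponds to competitive pricing. We consider finitely many securities with a compact set of payoff vectors, with every bundle tradable and prices posted in the convex hull of the payoffs. Without assuming smoothness or convexity, we prove that a history-dependent market maker satisfies both axioms if and only if it is a *bootstrap market*: its revenue is a fixed cost function averaged over independent random reweightings of past trades. The weights have an explicit law, which is exponential when $\lambda=1$. The market has the same worst-case loss as its cost function. No arbitrage and information incorporation are each equivalent to convexity of that function. Liquidity in a bundle grows as the square root of the number of times it has been traded, the best rate possible under bounded loss and proportional spread. Finally, when order flow has a Dirichlet process prior and its mean determines the outcome, the Bayesian zero-profit market maker is exactly a bootstrap market with bounded worst-case loss.

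Categories and Subject Descriptors: J.4 [**Social and Behavioral Sciences**]: Economics

Additional Key Words and Phrases: Prediction markets; market making; adaptive liquidity; Bayesian bootstrap

## 1. INTRODUCTION

An *automated market maker* quotes a price for any bundle of securities, so that a prediction market can run without waiting for buyers and sellers to meet. The standard design charges according to a convex *cost function* of the shares sold [Hanson 2003; Chen and Pennock 2007]. This design is supported by a characterization: path independence and a few other axioms leave no alternative [Abernethy et al. 2013]. Its weakness is that trading activity does not make it more liquid.

Several market makers address this weakness [Othman and Sandholm 2012; Li and Vaughan 2013]. Abernethy et al. [2014a] unified them as *volume-parameterized markets* (VPMs), whose revenue is a function of the shares sold and of a scalar volume. They listed five desiderata: bounded worst-case loss (WCL), no arbitrage (ARB), information incorporation (II), increasing liquidity (L), and shrinking spread (SS). They proved that these conflict under their notion of volume, and they built the *perspective market*, which gives up II. More recent proposals adapt liquidity through a quadratic payment rule [Nueve and Waggoner 2025] or by learning a mixture of cost functions [Nueve et al. 2026].

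This work shows that liquidity can adapt, but it does not say how liquidity *should* adapt. A perspective market needs a volume norm, a liquidity function, and a profit function, and the desiderata allow a wide range of each. Our goal is a characterization that removes these choices. It rests on two axioms.

— **Order independence (OI).** Revenue and posted prices depend on which trades were made, but not on their order. Every VPM retains this part of path independence.

— **Proportional spread (PS).** A trader pays the posted price plus $\lambda$ times the amount by which she moves it.

When $\lambda=1$, each trade executes at the price it leaves behind. A competitive Bayesian dealer prices in this way, since she must break even given the information in the order [Glosten and Milgrom 1985; Kyle 1985]. Larger values of $\lambda$ allow a markup, and $1/\lambda$ then plays the role of the adverse-selection share of the spread [Huang and Stoll 1997].

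Neither axiom mentions volume or randomness. Nevertheless, the markets satisfying both are exactly those described in Algorithm 1 (Theorem 2.3). For $\lambda=1$ the weights are the exponential weights of the Bayesian bootstrap [Rubin 1981], which explains the name. The market is deterministic, as the weights appear only inside an expectation.

---

**ALGORITHM 1:** The bootstrap market with seed $U$ and ratio $\lambda\ge1$

Let $W_1,W_2,\dots\ge0$ be independent, with $\Pr(W_t>z)=\lambda^{-1}e^{-z/\lambda}$ for $z\ge0$
Initialize the random share vector $X\leftarrow\mathbf 0$
**for** $t=1,\dots,T$ **do**
  Sell the requested bundle $\mathbf r_t$ for $\mathbb E[U(X+W_t\mathbf r_t)-U(X)]$
  Set $X\leftarrow X+W_t\mathbf r_t$
**end for**
Settle each bundle $\mathbf r_t$ at its realized payoff

---

The seed $U$ is the cost function with which the market opens, and it alone governs WCL, ARB, and II (Theorem 3.1). Adaptive liquidity follows for every seed (Theorem 3.2). Once a bundle has been traded $n$ times, trading it again moves the price of a security paying between 0 and 1 by at most $1/\sqrt{\lambda(n+1)}$. Properties L and SS hold as trades accumulate in all directions. Moreover, on *every* sequence of bounded trades, the average spread on the bundles actually traded tends to zero.

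| Market | WCL | ARB | II | OI | PS | Growth of liquidity |
|---|---|---|---|---|---|---|
| Cost-function | ✔ | ✔ | ✔ | ✔ | ✘ | none |
| Buy-only | ✔ | ✔ | ✔ | ✔ | ✘ | set by the designer |
| Profit-charging, perspective | ✔ | ✔ | ✘ | ✔ | ✘ | set by the designer |
| Bootstrap | ✔ | ✔ | ✔ | ✔ | ✔ | square root, forced by the axioms |

Table I: The bootstrap market, with a convex bounded-loss seed, beside the VPMs surveyed by Abernethy et al. [2014a].

The characterization also connects two approaches that have been studied as competitors [Brahma et al. 2012]: Bayesian market making and market making with worst-case guarantees. For every compact payoff set, we give models of order flow in which the Bayesian zero-profit dealer is a bootstrap market (Theorem 4.1). Her loss is then bounded even if her model is wrong. For a single security and exchangeable unit orders, we determine all Bayesian dealers whose revenue is volume-parameterized (Theorem 4.2).

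Execution at the post-trade price has been studied for blockchain exchanges by Canidio and Fritsch [2023], and by Ramseyer et al. [2024], who call it *joint price discovery*. Those mechanisms give up path independence. To our knowledge, the consequences of keeping order independence have not been identified before. Averaging a potential over noise is a familiar device in online learning [Kalai and Vempala 2005; Abernethy et al. 2014b]. There the designer chooses the noise, whereas here its presence and its law are conclusions. Closest to Section 4 are Saddier and Marsili [2023], who study the price impact of a Bayesian dealer uncertain about the share of informed orders, and Lewi et al. [2020], who study how reordering a bit sequence affects Thompson sampling.

*Tools from probability.* We write $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. If $h$ takes values in an interval of length $w$, then $|\mathbb Eh(X)-\mathbb Eh(Y)|\le w\,\mathrm{TV}(X,Y)$. The symbol $\xi$ denotes a unit exponential variable, and $\Gamma_a$ denotes a gamma variable of shape $a$ and unit scale, with $\Gamma_0=0$. A weight $W$ in Algorithm 1 equals $\lambda\xi$ with probability $1/\lambda$ and is zero otherwise. Thus $\mathbb EW=1$ and $\mathbb EW^2=2\lambda$. We write $W'$ for an independent copy.

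## 2. A GENERAL MODEL AND CHARACTERIZATION

We work in the general model of Abernethy et al. [2014a, Section 2], in which costs may depend on past trades in any way.

### 2.1. The model

There are $k$ securities with payoff function $\boldsymbol\phi:\Omega\to\mathbb R^k$, and we assume throughout that $\boldsymbol\phi(\Omega)$ is compact. The *price space* is $\Pi=\mathrm{ConvHull}(\boldsymbol\phi(\Omega))$, and $D$ is its diameter. The largest payoff of a bundle $\mathbf r\in\mathbb R^k$ and the range of its payoffs are
$$\sigma(\mathbf r)=\max_{\mathbf p\in\Pi}\mathbf p\cdot\mathbf r,\qquad w(\mathbf r)=\sigma(\mathbf r)+\sigma(-\mathbf r)\le D|\mathbf r|.$$

A *history* is a finite sequence $s=(\mathbf r_1,\dots,\mathbf r_T)$ of bundles. We write $\mathcal S$ for the set of histories, $\oplus$ for concatenation, $s_t$ for the first $t$ trades, and $\Sigma(s)$ for the sum of all trades. A *market* assigns a cost $N(\mathbf r;s)$ to each bundle after each history. Its *revenue* is $C(s)=\sum_tN(\mathbf r_t;s_{t-1})$. Given a measure of volume $V:\mathcal S\to\mathbb R_+$, the five desiderata read as follows.

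(1) **WCL.** The *worst-case loss* $\sup_s[\sigma(\Sigma(s))-C(s)]$ is finite.

(2) **ARB.** $C(s\oplus s')-C(s)\ge\min_\omega\boldsymbol\phi(\omega)\cdot\Sigma(s')$ for all $s,s'$.

(3) **II.** $N(\mathbf r;s\oplus\mathbf r)\ge N(\mathbf r;s)$ for all $\mathbf r,s$.

(4) **L.** For fixed $\mathbf r,\mathbf r'$, we have $N(\mathbf r;s\oplus\mathbf r')-N(\mathbf r;s)\to0$ uniformly as $V(s)\to\infty$.

(5) **SS.** For fixed $\mathbf r$, we have $N(\mathbf r;s)+N(-\mathbf r;s)\to0$ uniformly as $V(s)\to\infty$.

*Definition 2.1 (The axioms).* A market satisfies *OI and PS with ratio $\lambda$* if there is a *posted price* $P:\mathcal S\to\Pi$ such that $C(s)$ and $P(s)$ are invariant under permutations of $s$, and
$$N(\mathbf r;s)=\mathbf r\cdot\Big(P(s)+\lambda\big(P(s\oplus\mathbf r)-P(s)\big)\Big)\quad\text{for all }\mathbf r\in\mathbb R^k,\ s\in\mathcal S.\tag{1}$$

Ratios $0\le\lambda<1$ are incompatible with WCL unless $\Pi$ is a point. Indeed, choose $\mathbf r$ with $\mathbf r\cdot P(\emptyset)<\sigma(\mathbf r)$. An opening trade $z\mathbf r$ can lose the market maker at least $z(1-\lambda)(\sigma(\mathbf r)-\mathbf r\cdot P(\emptyset))$, which is unbounded in $z$. We therefore fix $\lambda\ge1$.

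*Definition 2.2 (Bootstrap market).* A *seed* is a function $U:\mathbb R^k\to\mathbb R$ with $U(\mathbf 0)=0$ and $U(\mathbf q+\mathbf r)-U(\mathbf q)\le\sigma(\mathbf r)$ for all $\mathbf q,\mathbf r$. The *bootstrap market* with seed $U$ and ratio $\lambda$ has revenue
$$C(s)=\mathbb E\,U(X_s),\qquad X_s=\sum_{t=1}^TW_t\mathbf r_t,\tag{2}$$
with weights as in Algorithm 1.

Seeds are Lipschitz. For a differentiable function, the seed inequality says that its gradient lies in $\Pi$.

### 2.2. Characterization

THEOREM 2.3. *Let $\lambda\ge1$. A market satisfies OI and PS with ratio $\lambda$ if and only if it is a bootstrap market with ratio $\lambda$. Its seed is unique.*

Necessity rests on two lemmas. The first shows that the market acts like a cost-function market on very small trades. The second shows that any trade is exactly equivalent to a random number of very small ones.

Both lemmas assume OI and PS. Consider the following operators on permutation-invariant functions $F$ of the history:
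$$(A_{\mathbf r}F)(s)=F(s\oplus\mathbf r),\qquad\Delta_{\mathbf r}=A_{\mathbf r}-I,\qquad M_{\mathbf r}=I+\lambda\Delta_{\mathbf r}.$$
They all commute. In the supremum norm $\|\cdot\|$ over histories, their norms are at most $1$, $2$, and $2\lambda-1$ respectively. Equation (1) becomes
$$\Delta_{\mathbf r}C=M_{\mathbf r}(\mathbf r\cdot P).\tag{3}$$
Below, $c$ denotes constants that depend only on $k$, $\lambda$, and $\Pi$. Since $P$ is bounded, (3) gives $\|\Delta_{\mathbf r}C\|\le c|\mathbf r|$.

LEMMA 2.4. *There is a seed $U$ such that every history $s=(\mathbf r_1,\dots,\mathbf r_T)$ satisfies*
$$|C(s)-U(\Sigma(s))|\le c\Big(\sum_t|\mathbf r_t|^2\Big)^{1/2}.\tag{4}$$

PROOF. We have assumed no continuity of $P$, so we first smooth it. Fix $\epsilon>0$ and let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis. Put
$$\bar M=M_{\epsilon\mathbf e_1}\cdots M_{\epsilon\mathbf e_k},\qquad\bar C=\bar MC,\qquad\bar P=\bar MP.$$
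The telescoping identity $\bar M-I=\lambda\sum_iM_{\epsilon\mathbf e_1}\cdots M_{\epsilon\mathbf e_{i-1}}\Delta_{\epsilon\mathbf e_i}$ gives $\|\bar C-C\|\le c\epsilon$.

By (3) and commutativity,
$$\epsilon\,\Delta_{\mathbf r}M_{\epsilon\mathbf e_i}P_i=\Delta_{\mathbf r}\Delta_{\epsilon\mathbf e_i}C=\Delta_{\epsilon\mathbf e_i}\Delta_{\mathbf r}C,$$
and the right side has norm at most $c|\mathbf r|$. Applying the other $k-1$ factors of $\bar M$, for each coordinate $i$, yields
$$\|\Delta_{\mathbf r}\bar P\|\le c|\mathbf r|/\epsilon.$$

Applying $\bar M$ to (3) gives $\Delta_{\mathbf r}\bar C=\mathbf r\cdot\bar P+\lambda\,\mathbf r\cdot\Delta_{\mathbf r}\bar P$. Sum this identity along a sequence $a=(\mathbf a_1,\dots,\mathbf a_m)$ appended to a history $s'$. The preceding bound gives
$$\big|\bar C(s'\oplus a)-\bar C(s')-\Sigma(a)\cdot\bar P(s')\big|\le\frac c\epsilon\Big(\sum_j|\mathbf a_j|\Big)^2.$$
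The same estimate holds with $a$ replaced on the left by the single trade $\Sigma(a)$. By OI, it follows that *merging any group of trades $\mathbf a_j$ in a history changes $\bar C$ by at most $(c/\epsilon)(\sum_j|\mathbf a_j|)^2$.*

Let $\mathbf q^{(n)}$ be the history consisting of $n$ copies of $\mathbf q/n$. Given $s$ with $\Sigma(s)=\mathbf q$, split each trade into $n$ equal parts. Then form $n$ groups, each containing one part of every trade, and merge each group. The result is $\mathbf q^{(n)}$, so
$$|C(s)-C(\mathbf q^{(n)})|\le c\epsilon+\frac c\epsilon\Big(\sum_t|\mathbf r_t|^2+\frac1n\Big(\sum_t|\mathbf r_t|\Big)^2\Big).$$
The left side does not involve $\epsilon$. Optimizing over $\epsilon$ gives
$$|C(s)-C(\mathbf q^{(n)})|\le c\Big(\sum_t|\mathbf r_t|^2+\frac1n\Big(\sum_t|\mathbf r_t|\Big)^2\Big)^{1/2}.\tag{5}$$
For $s=\mathbf q^{(m)}$, the right side is $c|\mathbf q|\sqrt{1/m+1/n}$. Hence $U(\mathbf q):=\lim_nC(\mathbf q^{(n)})$ exists, and letting $n\to\infty$ in (5) proves (4).

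It remains to check that $U$ is a seed. The empty history in (4) gives $U(\mathbf 0)=0$. When we sum (1) along $\mathbf r^{(n)}$, the impact terms telescope, so
$$C(\mathbf q^{(n)}\oplus\mathbf r^{(n)})-C(\mathbf q^{(n)})\le\sigma(\mathbf r)+\lambda w(\mathbf r)/n.$$
By (4), the left side tends to $U(\mathbf q+\mathbf r)-U(\mathbf q)$. □

LEMMA 2.5. *Fix an integer $n\ge2$ and put $m=1+\lambda(n-1)\ge n$. Let $G$ take nonnegative integer values, with $\Pr(G>j)=\frac nm(1-\frac1m)^j$ for $j=0,1,\dots$. Then $\mathbb EG=n$, and for all $s$ and $\mathbf r$,*
$$C(s\oplus\mathbf r)=\mathbb E\,C\big(s\oplus(G\text{ copies of }\mathbf r/n)\big).$$

PROOF. Summing the tail probabilities gives $\mathbb EG=n$. Put $\mathbf d=\mathbf r/n$. Two uses of (3) give
$$M_{\mathbf d}\Delta_{\mathbf r}C=M_{\mathbf d}M_{\mathbf r}(\mathbf r\cdot P)=nM_{\mathbf r}\Delta_{\mathbf d}C.$$
Expanding both sides, we get $\Delta_{\mathbf r}C=n\Delta_{\mathbf d}C+(m-1)\Delta_{\mathbf d}\Delta_{\mathbf r}C$. Equivalently,
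$$\Delta_{\mathbf r}C=\frac nm\,\Delta_{\mathbf d}C+\Big(1-\frac1m\Big)A_{\mathbf d}\Delta_{\mathbf r}C.$$
Substitute this identity into itself repeatedly. The remainder tends to zero because $\Delta_{\mathbf r}C$ is bounded. Therefore
$$\Delta_{\mathbf r}C=\sum_{j\ge0}\Pr(G>j)\,A_{\mathbf d}^j\Delta_{\mathbf d}C=\mathbb E\sum_{j<G}\big(A_{\mathbf d}^{j+1}-A_{\mathbf d}^j\big)C=\mathbb E\,A_{\mathbf d}^GC-C.\qquad\square$$

PROOF OF THEOREM 2.3. Suppose the market satisfies OI and PS, and fix $s=(\mathbf r_1,\dots,\mathbf r_T)$. Let $G_1,\dots,G_T$ be independent copies of $G$. Let $s'$ be the random history containing $G_t$ copies of $\mathbf r_t/n$ for each $t$. Applying Lemma 2.5 to one trade at a time gives $C(s)=\mathbb EC(s')$. By Lemma 2.4 and Jensen's inequality,
$$\Big|C(s)-\mathbb E\,U\Big(\sum_t\frac{G_t}n\mathbf r_t\Big)\Big|\le c\,\mathbb E\Big(\sum_t\frac{G_t|\mathbf r_t|^2}{n^2}\Big)^{1/2}\le c\Big(\frac1n\sum_t|\mathbf r_t|^2\Big)^{1/2}.$$
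As $n\to\infty$, for each $z\ge0$ we have
$$\Pr(G/n>z)=\frac nm\Big(1-\frac1m\Big)^{\lfloor nz\rfloor}\longrightarrow\frac1\lambda e^{-z/\lambda}.$$
Thus $G/n$ converges in distribution to $W$. All of these variables are nonnegative with mean one, so they are uniformly integrable. Since $U$ is Lipschitz, we may pass to the limit and obtain (2).

Conversely, suppose (2) holds, and assume first that $U$ is smooth. Define
$$P(s)=\mathbb E\nabla U(X_s)\in\Pi.\tag{6}$$
OI is immediate. For PS, let $g(z)=\mathbb EU(X_s+z\mathbf r)$. The tail function of $W$ is the density of $\lambda\xi$, so
$$N(\mathbf r;s)=\mathbb Eg(W)-g(0)=\int_0^\infty g'(z)\Pr(W>z)\,dz=\mathbb Eg'(\lambda\xi)=(1-\lambda)g'(0)+\lambda\,\mathbb Eg'(W).$$
Since $g'(0)=\mathbf r\cdot P(s)$ and $\mathbb Eg'(W)=\mathbf r\cdot P(s\oplus\mathbf r)$, this is (1).

A general seed is a uniform limit of smooth seeds, obtained by mollifying and subtracting a constant. Their costs converge to $N$, and their posted prices have a cluster point $P$ in the compact product space $\Pi^{\mathcal S}$. Each instance of (1) or of permutation invariance involves at most two values of $P$, so it passes to the limit.

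Finally, (2) and the law of large numbers give $C(\mathbf q^{(n)})\to U(\mathbf q)$. This proves uniqueness. □

### 2.3. Intuition and implications

Take $\lambda=1$, and consider a history containing both $\mathbf r$ and $\mathbf r/n$. By OI, either trade could have come last, and by PS it would then have executed at the final posted price. Deleting the large trade must therefore change revenue exactly $n$ times as much as deleting the small one. This relation produces a geometric number of small trades in Lemma 2.5, and an exponential weight in the limit. Algebraically it is the resolvent equation of semigroup theory: $A_{\mathbf r}$ behaves like $(1-\mathbf r\cdot\nabla)^{-1}$, and the two lemmas follow the pattern of the Hille–Yosida theorem.

After a history $s$, the market is again a bootstrap market, now with seed $\mathbf q\mapsto\mathbb EU(X_s+\mathbf q)-C(s)$. Each trade thus shifts the cost function and also blurs it in the direction traded. A purchase and a sale cancel in the mean of $X_s$, but they add in its covariance $(2\lambda-1)\sum_t\mathbf r_t\mathbf r_t^\top$. This is how volume enters.

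## 3. DESIDERATA OF THE BOOTSTRAP MARKET

By Theorem 2.3, results about bootstrap markets cover every market satisfying the two axioms. For these markets, $P$ denotes the posted price constructed in the proof above.

### 3.1. Loss, Arbitrage, and Information Incorporation

THEOREM 3.1. *The bootstrap market with seed $U$ has worst-case loss $B=\sup_{\mathbf q}[\sigma(\mathbf q)-U(\mathbf q)]$. Moreover, ARB, II, and convexity of $U$ are equivalent.*

PROOF. If $B$ is finite, Jensen's inequality gives $C(s)\ge\mathbb E\sigma(X_s)-B\ge\sigma(\Sigma(s))-B$. The histories $\mathbf q^{(n)}$ show that the worst-case loss is at least $B$.

Suppose $U$ is convex. Jensen's inequality and the seed inequality give
$$C(s\oplus s')\ge\mathbb EU(X_s+\Sigma(s'))\ge C(s)-\sigma(-\Sigma(s')),$$
which is ARB. Since $W,W'\ge0$, convexity also gives
$$U(X_s+W'\mathbf r+W\mathbf r)-U(X_s+W'\mathbf r)\ge U(X_s+W\mathbf r)-U(X_s).$$
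Taking expectations proves II.

For the converses, start from $\mathbf q^{(n)}$ and let $n\to\infty$. ARB for the round trip $(\mathbf r,-\mathbf r)$ gives
$$\mathbb EU(\mathbf q+(W-W')\mathbf r)-U(\mathbf q)\ge0,\tag{7}$$
while II gives
$$\mathbb EU(\mathbf q+(W+W')\mathbf r)-2\,\mathbb EU(\mathbf q+W\mathbf r)+U(\mathbf q)\ge0.\tag{8}$$
Either inequality, holding for all $\mathbf q$ and $\mathbf r$, passes to every mollification $\tilde U$ of $U$. Such a function has bounded third derivatives. Replace $\mathbf r$ by $\epsilon\mathbf r$, divide by $\epsilon^2$, and let $\epsilon\to0$. The left sides of (7) and (8) tend to $(2\lambda-1)\,\mathbf r^\top\nabla^2\tilde U(\mathbf q)\mathbf r$ and $\mathbf r^\top\nabla^2\tilde U(\mathbf q)\mathbf r$ respectively. In either case every $\tilde U$ is convex, and hence so is $U$. □

### 3.2. Liquidity and Spread

Write $\bar{\mathbf r}=\mathbf r/\max(1,|\mathbf r|)$. The *spectral volume* of a history measures activity in its least traded direction:
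$$V(s)=\min_{|\mathbf u|=1}\sum_t(\mathbf u\cdot\bar{\mathbf r}_t)^2.$$
For i.i.d. trades that are not confined to a proper subspace, it almost surely grows linearly. When $V(s)>0$, put
$$\eta(\mathbf r;s)=6|\mathbf r|\sqrt{\frac{\lambda}{V(s)}}+\frac{8\lambda k}{V(s)}.$$

THEOREM 3.2. *Every bootstrap market has the following properties.*

*(i) If $\mathbf r'$ occurs at least $n$ times in $s$, then for every $\mathbf r$,*
$$|N(\mathbf r;s\oplus\mathbf r')-N(\mathbf r;s)|\le\frac{w(\mathbf r)}{\sqrt{\lambda(n+1)}}.$$
*The same bound holds for $|\mathbf r\cdot(P(s\oplus\mathbf r')-P(s))|$.*

*(ii) If $V(s)>0$, then for all $\mathbf r,\mathbf r'$,*
$$|N(\mathbf r;s\oplus\mathbf r')-N(\mathbf r;s)|\le w(\mathbf r)\,\eta(\mathbf r';s),\qquad|N(\mathbf r;s)+N(-\mathbf r;s)|\le w(\mathbf r)\,\eta(\mathbf r;s).$$

*(iii) For every history of $T$ trades with $|\mathbf r_t|\le1$,*
$$\sum_{t=1}^T|N(\mathbf r_t;s_{t-1})+N(-\mathbf r_t;s_{t-1})|\le8D\sqrt{\lambda kT\log(1+T/k)}.$$

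In particular, a convex seed with $B<\infty$ gives all five desiderata relative to spectral volume. This is consistent with the impossibility theorem of Abernethy et al. [2014a]. That theorem requires volume to diverge whenever one nonzero bundle is repeated or scaled up, and spectral volume does not meet this requirement. Part (iii) needs no notion of volume.

### 3.3. Proof of Theorem 3.2

We need to show that translation barely changes the law of $X_s$. We use the standard device of extracting a smooth component from each summand.

LEMMA 3.3. *The weights can be generated together with a random set $J$ of indices, containing each index independently with probability $1/(2\lambda)$, so that the following holds. For a history $s$ of length $T$, let $Q_J=\sum_{t\in J,\,t\le T}\mathbf r_t\mathbf r_t^\top$. Then, conditionally on $J$, for every $\mathbf u$,*
$$\mathrm{TV}(X_s,\,X_s+Q_J\mathbf u)\le\frac3{2\lambda}\sqrt{\mathbf u^\top Q_J\mathbf u}.$$

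PROOF. Let $f(z)=\frac{27}2z^2e^{-3z}$ for $z\ge0$, and $f(z)=0$ otherwise. This is a probability density. Since $\frac{27}4z^2e^{-2z}\le\frac{27}{4e^2}<1$, we have $e^{-z}\ge f(z)/2$ for $z\ge0$. We may therefore generate each $W_t$ independently as a mixture. With probability $1/(2\lambda)$, we put $t$ in $J$ and set $W_t=\lambda Z_t$, where $Z_t$ has density $f$. Otherwise we draw $W_t$ from the residual law.

Under $f$, the score $f'/f=2/z-3$ has mean $0$ and variance $9$. Let $F$ be the product density of the $Z_t$ with $t\in J$, $t\le T$. For any vector $\mathbf a$,
$$\int|F(\mathbf z-\mathbf a)-F(\mathbf z)|\,d\mathbf z\le\int|\mathbf a\cdot\nabla F|=\mathbb E\Big|\sum_ta_t\frac{f'(Z_t)}{f(Z_t)}\Big|\le3|\mathbf a|.$$
Take $a_t=\mathbf r_t\cdot\mathbf u/\lambda$. This shift translates $X_s$ by $Q_J\mathbf u$, and $|\mathbf a|^2=\mathbf u^\top Q_J\mathbf u/\lambda^2$. Total variation is half the $L^1$ distance, so the bound follows. □

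PROOF OF THEOREM 3.2. We begin with two consequences of the seed inequality. First, $N(\mathbf r;s)=\mathbb Eh(X_s)$, where $h(\mathbf x)=\mathbb EU(\mathbf x+W\mathbf r)-U(\mathbf x)$ lies in $[-\sigma(-\mathbf r),\sigma(\mathbf r)]$. Hence
$$|N(\mathbf r;s\oplus\mathbf r')-N(\mathbf r;s)|\le w(\mathbf r)\,\mathrm{TV}(X_s,X_s+W\mathbf r').\tag{9}$$
By (6), the same bound holds for $\mathbf r\cdot P$ when $U$ is smooth, and it passes to cluster points.

Second, let $\Theta(\mathbf y)=\mathbb E[U(X_s+\mathbf y)+U(X_s-\mathbf y)-2U(X_s)]$. Then $N(\mathbf r;s)+N(-\mathbf r;s)=\mathbb E\Theta(W\mathbf r)$, and
$$|\Theta(\mathbf y)|\le w(\mathbf y)\,\mathrm{TV}(X_s,X_s+\mathbf y),\qquad|\Theta(\mathbf y)-\Theta(\mathbf y')|\le w(\mathbf y-\mathbf y').\tag{10}$$
The first bound compares the means of $U(\cdot+\mathbf y)-U(\cdot)$ at $X_s$ and at $X_s-\mathbf y$. Both bounds also hold conditionally on $J$.

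*Part (i).* The total weight on $n$ copies of $\mathbf r'$ is distributed as $\lambda\Gamma_K$, where $K\sim\mathrm{Binomial}(n,1/\lambda)$. One more copy increases $K$ by one with probability $1/\lambda$. For $j\ge1$, the densities of $\Gamma_{j+1}$ and $\Gamma_j$ have ratio $z/j$, so
$$\mathrm{TV}(\Gamma_j,\Gamma_{j+1})=\tfrac12\,\mathbb E|\Gamma_j/j-1|\le\frac1{2\sqrt j}\le\frac1{\sqrt{j+1}}.$$
The final bound holds trivially for $j=0$. Since $\mathbb E[1/(K+1)]\le\lambda/(n+1)$, the distance in (9) is at most $\lambda^{-1}\sqrt{\lambda/(n+1)}$.

*Part (ii).* Write $V=V(s)$, $\bar Q=\sum_t\bar{\mathbf r}_t\bar{\mathbf r}_t^\top$, and $\mathbf z_t=\bar Q^{-1/2}\bar{\mathbf r}_t$. Then $\sum_t\mathbf z_t\mathbf z_t^\top=I$ and $|\mathbf z_t|^2\le1/V$. In the Frobenius norm,
$$\mathbb E\Big\|2\lambda\sum_{t\in J,\,t\le T}\mathbf z_t\mathbf z_t^\top-I\Big\|_F^2=(2\lambda-1)\sum_t|\mathbf z_t|^4\le\frac{2\lambda k}V.$$
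By Markov's inequality, this norm is at most $1/2$ except with probability at most $8\lambda k/V$. When it is at most $1/2$, we have $Q_J\succeq\bar Q/(4\lambda)\succeq\frac V{4\lambda}I$. Applying Lemma 3.3 with $\mathbf u=Q_J^{-1}\mathbf y$ and averaging over $J$ gives
$$\mathrm{TV}(X_s,X_s+\mathbf y)\le\frac{3|\mathbf y|}{\sqrt{\lambda V}}+\frac{8\lambda k}V.\tag{11}$$
Insert (11) into (9) and (10), and use $\mathbb EW=1$ and $\mathbb EW^2=2\lambda$.

*Part (iii).* Condition on $J$, and let $Q_t$ be the matrix $Q_J$ for the history $s_{t-1}$. Put
$$\mathbf u=(I+Q_t)^{-1}\mathbf r_t,\qquad\ell_t^2=\mathbf r_t\cdot\mathbf u=|\mathbf u|^2+\mathbf u^\top Q_t\mathbf u\le1.$$
Then $\mathbf r_t=Q_t\mathbf u+\mathbf u$, with $|Q_t\mathbf u|\le1$ and $|\mathbf u|\le\ell_t$. For $z\ge0$, Lemma 3.3 and the conditional form of (10) give
$$|\Theta(z\mathbf r_t)|\le|\Theta(zQ_t\mathbf u)|+zD|\mathbf u|\le\Big(\frac{3z^2}{2\lambda}+z\Big)D\ell_t.$$
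Averaging over $z=W$ and over $J$ bounds the $t$th spread by $4D\,\mathbb E\ell_t$.

We finish with the usual determinant argument [Abbasi-Yadkori et al. 2011]. We have
$$\prod_{t\in J,\,t\le T}(1+\ell_t^2)=\det(I+Q_{T+1})\le(1+T/k)^k,$$
and $x\le2\log(1+x)$ on $[0,1]$. Since $\ell_t$ is independent of the event $t\in J$,
$$\sum_{t\le T}\mathbb E\ell_t^2=2\lambda\,\mathbb E\sum_{t\in J,\,t\le T}\ell_t^2\le4\lambda k\log(1+T/k).$$
The Cauchy–Schwarz inequality completes the proof. □

### 3.4. Optimality

Dropping order independence would not allow liquidity to grow at a faster rate.

PROPOSITION 3.4. *Consider a market, not necessarily order independent, that satisfies WCL and (1) for some $P:\mathcal S\to\Pi$. Fix $\mathbf r$ with $w=w(\mathbf r)>0$. Let $\delta_n$ be the supremum of $|\mathbf r\cdot(P(s\oplus\pm\mathbf r)-P(s))|$ over both signs and all histories containing at least $n$ copies each of $\mathbf r$ and $-\mathbf r$. Then*
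$$\limsup_n\sqrt n\,\delta_n\ge\frac w{6\sqrt\lambda}.$$

PROOF. Suppose $\delta_n\le a/\sqrt n$ for all large $n$, where $a>0$. Execute $n$ round trips $(\mathbf r,-\mathbf r)$. By (1), round trip $j+1$ earns the market maker at most $(2\lambda-1)\delta_j$. Her revenue is therefore at most $4\lambda a\sqrt n+O(1)$, and her position is zero.

Replacing $\mathbf r$ by $-\mathbf r$ if necessary, the posted price of $\mathbf r$ is now at most $\sigma(\mathbf r)-w/2$. Buy $\mathbf r$ a further $m=\lfloor w\sqrt n/(2a)\rfloor$ times. The $i$th purchase costs at most $\sigma(\mathbf r)-w/2+(i-1+\lambda)\delta_n$. In the outcome most favorable to $\mathbf r$, these purchases gain at least
$$\frac{mw}2-\Big(\frac{m^2}2+\lambda m\Big)\frac a{\sqrt n}=\frac{w^2\sqrt n}{8a}-O(1).$$
WCL forces $w^2/(8a)\le4\lambda a$, so $a\ge w/\sqrt{32\lambda}$. □

By Theorem 3.2(i), every bootstrap market is within a factor of six of this bound.

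## 4. BAYESIAN MARKET MAKERS AS BOOTSTRAP MARKETS

Given a joint law for the outcome and the orders, the *competitive dealer* of Glosten and Milgrom [1985] posts $P(s)=\mathbb E[\boldsymbol\phi(\omega)\mid s]$ and charges $\mathbf r\cdot P(s\oplus\mathbf r)$. She makes zero expected profit on each trade and satisfies (1) with $\lambda=1$. Her revenue need not be order independent, and her definition provides no worst-case guarantee.

### 4.1. Dirichlet Order Flow

Let $\nu$ be a finite measure on $\mathbb R^k$ with finite first moment, whose support spans $\mathbb R^k$. The *gamma process* $\gamma$ is the random measure that gives disjoint sets independent masses, with $\gamma(A)\sim\Gamma_{\nu(A)}$. Its normalization $\theta$ is the *Dirichlet process* $\mathrm{DP}(\nu)$. We use two standard facts [Ferguson 1973]:

— The total mass of a gamma process is independent of its normalization.

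— Given independent samples $\mathbf r_1,\dots,\mathbf r_T$ from $\theta$, the posterior is $\mathrm{DP}(\nu+\sum_t\delta_{\mathbf r_t})$, where $\delta_{\mathbf r}$ is a unit point mass. We use this version of the posterior on every history.

In our model, $\theta\sim\mathrm{DP}(\nu)$ describes an unknown population of traders, and orders are independent samples from it. The population is right on average: the outcome maximizes the payoff of the mean order $\int\mathbf r\,d\theta(\mathbf r)$.

THEOREM 4.1. *In this model, the competitive dealer is the bootstrap market with $\lambda=1$ and seed*
$$U(\mathbf q)=\mathbb E\sigma(X_0+\mathbf q)-\mathbb E\sigma(X_0),\qquad X_0=\int\mathbf r\,d\gamma(\mathbf r).$$
*She satisfies ARB and II, and her worst-case loss over all histories and outcomes is at most $\mathbb E\sigma(X_0)+\sigma(-\mathbb EX_0)<\infty$.*

PROOF. We have $\mathbb E|X_0|\le\int|\mathbf r|\,d\nu<\infty$. To see that $X_0$ has a density, choose $k$ disjoint closed balls of positive $\nu$-measure such that any choice of one point from each is a basis. Condition on $\gamma$ outside the balls and on its normalized restriction to each ball. The $k$ masses remain independent gamma variables, and $X_0$ is an invertible affine function of them.

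It follows that, for each $\mathbf q$, the convex function $\sigma$ is almost surely differentiable at $X_0+\mathbf q$. Thus $U$ is a continuously differentiable convex seed, with $\nabla U(\mathbf q)=\mathbb E\nabla\sigma(X_0+\mathbf q)$. Wherever it exists, $\nabla\sigma(\mathbf x)$ is the unique payoff vector maximizing $\boldsymbol\phi(\omega)\cdot\mathbf x$, and it is unchanged by positive scaling of $\mathbf x$.

After a history $s$, the posterior of $\theta$ is the law of the normalization of $\gamma+\sum_t\xi_t\delta_{\mathbf r_t}$, with independent unit exponentials $\xi_t$. The mean of this normalized measure is a positive multiple of $X_0+X_s$. Therefore
$$\mathbb E[\boldsymbol\phi(\omega)\mid s]=\mathbb E\nabla\sigma(X_0+X_s)=\mathbb E\nabla U(X_s).$$
This is (6), so the calculation following (6) identifies the dealer's costs with those of the bootstrap market. Finally,
$$\mathbb E\sigma(X_0+\mathbf q)\ge\sigma(\mathbb EX_0+\mathbf q)\ge\sigma(\mathbf q)-\sigma(-\mathbb EX_0),$$
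and Theorem 3.1 gives the remaining claims. □

For example, consider a winner-take-all election market in which each trader is a random voter who buys one share of her preferred candidate. Suppose the vote shares have a Dirichlet prior with parameters $a_i$. After $x_i$ purchases of each candidate $i$, the dealer's revenue is $\mathbb E\max_i\Gamma_{a_i+x_i}-\mathbb E\max_i\Gamma_{a_i}$, with independent gamma variables.

### 4.2. Unit Orders in a Single Security

In the classical setting of unit orders, the Dirichlet prior is also necessary. Let $(\theta,Y)$ have any joint law with $Y$ bounded, $\theta\in[0,1]$, and $\Pr(0<\theta<1)>0$. The security pays $Y$. Given $(\theta,Y)$, each trader independently buys one share with probability $\theta$ and otherwise sells one.

THEOREM 4.2. *Suppose the competitive dealer's price is not constant. Her revenue is a function of the net position and the number of trades if and only if $\theta$ has a Beta distribution and $\mathbb E[Y\mid\theta]=c_0+c_1\mathbf 1\{\theta>1/2\}$ for some constants $c_0,c_1$.*

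PROOF. For sufficiency, apply Theorem 4.1 with $\Pi=[0,1]$ and $\nu=a\delta_1+b\delta_{-1}$. This covers $Y=\mathbf 1\{\theta>1/2\}$ with $\theta\sim\mathrm{Beta}(a,b)$. Revenue is linear in $\mathbb E[Y\mid\theta]$, and the constant $c_0$ contributes $c_0$ times the net position.

For necessity, let $P(x,y)$ be the price after $x$ buys and $y$ sells. Let $\pi(x,y)\in(0,1)$ be the conditional probability that the next order is a buy, and let $S(x,y)=P(x+1,y)-P(x,y+1)$ be the spread. Since prices form a martingale,
$$P(x+1,y)-P(x,y)=(1-\pi(x,y))S(x,y),\qquad P(x,y)-P(x,y+1)=\pi(x,y)S(x,y).\tag{12}$$
A buy followed by a sell must earn the same revenue as a sell followed by a buy. This means that $2P(x+1,y+1)=P(x+1,y)+P(x,y+1)$. Combining with (12) gives
$$\pi(x+1,y)\,S(x+1,y)=\tfrac12S(x,y)=(1-\pi(x,y+1))\,S(x,y+1).\tag{13}$$
Given the law of $\theta$, equations (12) and (13) determine $P$ from $P(0,0)$ and $S(0,0)$. Since $P$ is not constant, they also show that $S$ never vanishes.

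Write $o=\pi/(1-\pi)$. Computing $S(x+1,y+1)$ from (13) in two ways gives the first identity below, and exchangeability of the orders gives the second:
$$o(x+1,y+1)=\frac{\pi(x+1,y)}{1-\pi(x,y+1)},\qquad o(x,y)=\frac{\pi(x,y+1)}{1-\pi(x+1,y)}.\tag{14}$$
Multiplying them gives $o(x+1,y+1)\,o(x,y)=o(x+1,y)\,o(x,y+1)$. Hence $o(x,y)=a_x/b_y$ for some positive sequences $a_x$ and $b_y$.

Substitute $\pi(x,y)=a_x/(a_x+b_y)$ into the second identity in (14). This yields $a_{x+1}-a_x=b_{y+1}-b_y$ for all $x,y$. The common increment is nonnegative, because the sequences are positive. If it were zero, then $\pi$ would be constant, and so would $\theta$ and $P$. We may therefore scale it to one. Then $\pi(x,0)=(a_0+x)/(a_0+b_0+x)$, so $\theta$ has the moments, and hence the law, of $\mathrm{Beta}(a_0,b_0)$.

For this prior, the payoff $\mathbf 1\{\theta>1/2\}$ satisfies (12) and (13), and its initial spread is positive. Choose $c_0,c_1$ so that $Y'=c_0+c_1\mathbf 1\{\theta>1/2\}$ has the same $P(0,0)$ and $S(0,0)$ as $Y$. All prices then agree, so $\mathbb E[(Y-Y')\theta^x]=0$ for every $x$. Polynomials are dense in the continuous functions on $[0,1]$, and therefore $\mathbb E[Y\mid\theta]=Y'$. □

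The uniform prior has a familiar interpretation. Let $Y$ be a fair coin, let a share $\mu$ of the traders know $Y$, and let the rest buy or sell with equal probability. If $\mu$ is uniform on $[0,1]$ and independent of $Y$, then $\theta=(1\pm\mu)/2$ is uniform and $Y=\mathbf 1\{\theta>1/2\}$. The textbook Glosten–Milgrom dealer with a uniformly unknown informed share is thus a bounded-loss, arbitrage-free VPM on unit orders.

## 5. OTHER CONSIDERATIONS

*Forgetting the Seed.* Suppose the worst-case loss $B$ is finite, so that $\sigma-B\le U\le\sigma$. On every history, revenue is then within $B$ of that of the bootstrap market seeded with $\sigma$. By (11), the costs of a bundle $\mathbf r$ in the two markets differ by at most $B\,\eta(\mathbf r;s)$. For a given $\lambda$, the choice of cost function and initial liquidity therefore stops mattering as spectral volume grows.

The perspective transformation appears as a scaling limit. Suppose also that $|\mathbf r_t|\le1$ and $T^{-1}\sum_{t\le T}\mathbf r_t\mathbf r_t^\top\to Q$. By the central limit theorem, $(X_{s_T}-\Sigma(s_T))/\sqrt T$ converges in distribution to $Z\sim\mathcal N(\mathbf 0,(2\lambda-1)Q)$, with bounded second moments. Since $\sigma$ is Lipschitz and homogeneous,
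$$C(s_T)=\sqrt T\,\hat U\big(\Sigma(s_T)/\sqrt T\big)+o(\sqrt T),\qquad\hat U(\mathbf x)=\mathbb E\sigma(\mathbf x+Z).$$

*Profit from Disagreement.* Abernethy et al. [2014a, Section 5.2] suggested that a market maker might subsidize traders who agree while making a guaranteed profit from traders who disagree. Bootstrap markets with $B<\infty$ have such a guarantee. For any two outcomes, put $\mathbf d=\boldsymbol\phi(\omega_1)-\boldsymbol\phi(\omega_2)$. Whichever outcome occurs, profit is at least
$$C(s)-\sigma(\Sigma(s))\ge\frac16\Big(\sum_t(\mathbf d\cdot\mathbf r_t)^2\Big)^{1/2}-w(\Sigma(s))-B.$$
To see this, let $\mathbf m$ be the midpoint of the two payoff vectors. Then $U(\mathbf x)\ge\mathbf m\cdot\mathbf x+|\mathbf d\cdot\mathbf x|/2-B$, and $\mathbf m\cdot\Sigma(s)\ge-\sigma(-\Sigma(s))$. Write $a_t=\mathbf d\cdot\mathbf r_t$, and let $\varepsilon_t$ be independent random signs. Symmetrization and Jensen's inequality give
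$$\mathbb E|\mathbf d\cdot X_s|\ge\tfrac12\,\mathbb E|W-W'|\cdot\mathbb E\Big|\sum_t\varepsilon_ta_t\Big|.$$
The bound follows from $\mathbb E|W-W'|=2-1/\lambda\ge1$ and Khintchine's inequality $\mathbb E|\sum_t\varepsilon_ta_t|\ge(\sum_ta_t^2/2)^{1/2}$ [Szarek 1976].

*Splitting Trades.* Proportional spread has a cost: traders can affect their payments by dividing their orders. If every order is divided without limit, the bootstrap market reduces to the cost-function market $U$ and gains no liquidity. The natural settings for it are therefore batched orders or a minimum lot size.

This sensitivity cannot be removed while keeping both axioms. If revenue is unchanged by dividing a trade into equal parts, as it is in every VPM, then (4) gives $C(s)=U(\Sigma(s))$. Equality then holds in (7), and the proof of Theorem 3.1 shows that $U$ is linear. No non-trivial bounded-loss VPM therefore satisfies both axioms on all bundles.

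*Computation and Open Questions.* Prices can be estimated by sampling the weights and evaluating the seed. Our guarantees concern exact expectations, and we have not shown how to preserve them under sampling error. We also leave open whether Theorem 4.2 extends to several securities, and which order-independent markets arise when the execution price is a nonlinear function of the posted prices before and after a trade.
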